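# Battery Headroom under a Fixed Tapering Charging Curve: Hardness and Matching Algorithms for E-Truck Carbon Footprint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In carbon footprint optimization (CFO), an e-truck must meet a deadline while emitting as little as possible through its charging. Su, Lin, Chen and Zeng proposed to approximate CFO by slightly enlarging the battery. We determine what such headroom can buy in their model, where a charging session is priced at its start and the carbon intensity may jump. Our results hold for every nonlinear, concave, piecewise linear charging curve that the enlargement leaves unchanged.

Let $\kappa$ be the ratio of the fastest to the slowest charging rate, and $R$ the ratio of the highest to the lowest intensity. Unless P=NP, no constant-factor enlargement lets a polynomial-time algorithm achieve a constant ratio below $R$, which is the ratio obtained by ignoring carbon. If the headroom also includes a fraction $\gamma$ of all the energy charged by an optimal plan, the threshold is exactly $R-\gamma(R\kappa-1)/(\kappa-1)$, until this reaches 1. With a constant-factor enlargement and $k$ stops, a ratio $\alpha\in[1,R)$ can be approached in time $\kappa^{k(R-\alpha)/(R-1)}$ times a polynomial. This exponent is optimal unless formula satisfiability can be decided exponentially faster than by exhaustive search. The matching algorithms assume unlimited waiting and convex energy consumption.

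## I. Introduction

An electric truck is only as clean as the electricity it charges, and the carbon intensity of that electricity changes with place and hour. Su, Lin and Chen [2] therefore posed the CFO problem of choosing a path, speeds and charging sessions that minimize emissions under a deadline. Su, Lin, Chen and Zeng [1] showed that even feasibility is NP-hard. They also presented a polynomial-time scheme with carbon ratio $1+\epsilon_F$ that uses $1+\epsilon_\beta$ times the battery capacity. The extra capacity, which we call *headroom*, absorbs rounding errors.

In this paper, we ask how far the hardness and the algorithm of [1] can be improved. The answer is governed by the fact that charging slows down as the battery fills. A truck that carries spare energy charges in a slower range. If it keeps the optimal timetable, its spare energy can shrink by a factor $\kappa$ at every stop. If it keeps its advantage as spare time instead, it can reach each station before the electricity turns clean. We prove that no algorithm escapes this choice. One consequence is that, unless P=NP, the guarantee stated in [1] fails for every nonlinear piecewise linear curve that is left unchanged by the enlargement. Sec. III locates the step concerned.

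Concave charging curves are standard in electric vehicle routing [3], and approximation algorithms are known for related models without time-varying carbon costs [4], [5]. Two-level intensities have been used to prove inapproximability in carbon-aware job scheduling [6]. To our knowledge, the published lower bounds for CFO [1], [2] concern only the exact battery capacity. Our **contributions** are as follows.

▷ In Sec. II, we give lower bounds that survive enlarging the battery. One trades the carbon ratio against headroom, assuming P≠NP. The other trades it against running time, assuming that formula satisfiability needs essentially exhaustive search.

▷ In Sec. III, we give algorithms that match both trade-offs when waiting is unlimited and consumption is convex.

▷ In Sec. IV, we illustrate the mechanism and the bounds on a two-rate charger.

## II. Models and Problem Settings

**Transportation Graph and Energy Consumption.** We follow [1]. The truck leaves node $s$ of a directed graph $(V,E)$ at time 0 with a full battery and must reach $d$ by time $T$. Traversing edge $e$ in time $t\in[t_e^{lb},t_e^{ub}]$ consumes energy $c_e(t)$. The function $c_e$ is continuous, non-increasing and possibly negative. The state of charge (SoC) must stay non-negative, and energy above the capacity is lost.

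**Charging.** On a visit to a station, the truck may wait for at least $t_w^{lb}$ and then charge in one session. As in the optimization program of [1], the session length is unrestricted. Let $\Psi=\Phi^{-1}$ be the inverse of the charging curve, with $\Psi(0)=0$. Raising the SoC from $x$ to $y$ takes time $\Psi(y)-\Psi(x)$.

Throughout, we fix a capacity $B$ and one increasing, concave, piecewise linear curve $\Phi$, shared by all stations. It has at least one breakpoint, or *knee*, and all knees lie in $(0,B)$. Above $B$ it continues at its last rate, which is the fastest concave extension. We choose the time unit so that the slopes of $\Psi$ increase from $1/\kappa$ to $1$. We call $\kappa>1$ the *taper ratio* and put $\chi=\kappa/(\kappa-1)$. All fixed constants are rational.

**Carbon Footprint.** A session of size $q$ that starts at time $\tau$ at station $v$ emits $\pi_v(\tau)q$. The charging efficiency is absorbed in $\pi_v$. Each $\pi_v$ consists of continuous monotone pieces, takes the smaller value at a jump, and lies in $[\pi^{lb},\pi^{ub}]$. We fix $R=\pi^{ub}/\pi^{lb}\in(1,\infty]$. The case $R=\infty$ allows carbon-free electricity.

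**Headroom.** The input includes a bound $k$ on the number of stops, as in [2], written in unary. Routes may revisit nodes. Let OPT be the least footprint with capacity $B$, and let $Q$ be the total energy charged by an optimal plan.

An algorithm has *ratio $\alpha$ with headroom $h$* if, on every feasible instance, it returns a plan for capacity $B+h$ that meets the deadline and has footprint at most $\alpha\,\mathrm{OPT}$. This plan starts with SoC $B+h$ and uses the same curve $\Phi$. "Headroom $\gamma Q+\epsilon_\beta B$" means that $h$ is given in the input and is at least this value for some optimal plan.

**Assumptions (A).** Our algorithms assume the following.

- Waiting has no upper limit.
- Each $c_e$ is convex, and no cycle has negative total consumption.
- The input includes a number $\mathrm{LB}>0$ such that $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge \mathrm{LB}$.

As in [1], arithmetic and evaluations of the given functions and their inverses count as single operations. We write $|I|$ for the input size. Our hard instances are acyclic, have rational data, fixed speeds and $t_w^{lb}=0$, and satisfy (A).

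**Hardness.** For $R<\infty$, define

$$\alpha^*(\gamma)=R-\gamma\,\frac{R\kappa-1}{\kappa-1}=1-\gamma+(R-1)(1-\chi\gamma).\tag{1}$$

**Theorem 1.** *Fix $\epsilon_\beta\ge0$ and $0\le\gamma<1-1/\kappa$, and allow headroom $\gamma Q+\epsilon_\beta B$. Unless P=NP:*

*(a) if $R<\infty$, no polynomial-time algorithm has a constant ratio below $\alpha^*(\gamma)$;*

*(b) if $R=\infty$, no polynomial-time algorithm has a finite ratio.*

The constant $\epsilon_\beta$ may be arbitrarily large. Next, for a constant $1\le\alpha<R$, put

$$\theta=\frac{R-\alpha}{R-1},\qquad\text{with }\theta=1\text{ if }R=\infty.\tag{2}$$

**Theorem 2.** *Fix $\epsilon_\beta\ge0$ and $1\le\alpha<R$. Suppose that an algorithm has ratio $\alpha$ with headroom $\epsilon_\beta B$ and runs in time $\kappa^{\theta'k}|I|^{O(1)}$, where $0\le\theta'<\theta$. Then, for some $\delta>0$, satisfiability of AND/OR/NOT formulas with $n$ variables and size $m$ can be decided in time $2^{(1-\delta)n}m^{O(1)}$.*

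To our knowledge, no such satisfiability algorithm is known even for CNF formulas of unbounded width. The recently reported subexponential algorithms for fixed width do not by themselves give one [7].

The concluding remarks of [1] suggest relaxing the deadline instead of the battery. With carbon-free electricity, even relaxing both does not help.

**Corollary 1.** *Let $R=\infty$ and fix $\epsilon_\beta\ge0$. Unless P=NP, no polynomial-time algorithm has a finite ratio with headroom $\epsilon_\beta B$, even if its output may ignore the deadline.*

The proofs are in Appendices A–C. A corridor of stations leads to a network in which a truck with no slack must solve a satisfiability instance. A single potential measures spare time and spare energy together. We show that keeping even an exponentially small potential forces the truck to buy a definite amount of dirty energy.

## III. Matching Approximation Algorithms

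A plan has *reserve* $r$ if its SoC never falls below $r$. We first give a test procedure that competes with all plans of a given reserve. We then show how much reserve the headroom provides.

**Test Procedure.** The test follows the rounding and dynamic programming approach of [1], [5]. To match Theorem 2, its running time must be nearly linear in the number of SoC levels.

Given a capacity $C$, a reserve $0<r\le C$, a guess $\Omega\ge0$ and $\epsilon\in(0,1]$, set

$$L=(k+1)(|V|+1),\qquad M=\lceil LC/r\rceil,\qquad \delta_\beta=C/M,\qquad \delta_F=\epsilon\Omega/k.$$

A state records the node, the numbers of edges and stops used, a number $a\le k(2+1/\epsilon)$ of carbon units, and a SoC $x\in\{0,\delta_\beta,\dots,C\}$. The table stores the earliest time $\sigma$ at which the state is reached. We display only its dependence on the SoC.

Starting at $s$ with SoC $C$, we perform $(k+1)|V|$ rounds. Each round is a driving move followed by an optional charging move.

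- *Driving along $e$.* Let $t_e(c)=\min\{t:c_e(t)\le c\}$. SoC $y$ is reached at time
$$\min_x\{\sigma(x)+t_e(x-y)\}.\tag{3}$$
- *Charging at $v$.* Choose a number $a'$ of carbon units to spend and a size bound $\bar q=\delta_\beta(1+\epsilon)^i\le2C$, where $i\ge0$ is an integer. Let $\tau(x)$ be the first moment $\tau\ge\sigma(x)+t_w^{lb}$ with $\pi_v(\tau)\bar q\le a'\delta_F$, found piece by piece as in [1]. SoC $y$ is reached at time
$$\Psi(y)+\min_{y-\bar q\le x<y}\{\tau(x)-\Psi(x)\}.\tag{4}$$

The test returns a plan if some state at $d$ is reached by time $T$, and NULL otherwise.

**Lemma 1.** *Under (A), the test takes time $M\cdot\mathrm{poly}(|I|,1/\epsilon,\log M)$. Any plan it returns is feasible for capacity $C$ and has footprint at most $(1+2\epsilon)\Omega$. It returns a plan whenever some feasible plan for capacity $C$, with at most $k$ stops and $(k+1)|V|$ edges, has reserve $r$ and footprint at most $\Omega$.*

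The proof is in Appendix D, which also shows that an optimal plan needs at most $(k+1)|V|$ edges.

**From Headroom to Reserve.** Fix such an optimal plan $P$. Its $i$-th session raises the SoC from $a_i$ to $b_i=a_i+q_i$. A *follower* is a truck of capacity $B+h$ with the same route, speeds and stops. Its *excess* is its SoC minus that of $P$ at the same point of the route. Driving never decreases an excess in $[0,h]$ and keeps it at most $h$.

**Lemma 2.** *Let waiting be unlimited. Suppose the follower starts session $i_0$ at the same moment as $P$, with excess in $[h_0,h]$, where $h_0>0$. Let $J$ be a set of later sessions and $r=h_0\kappa^{-|J|-1}/k$. Define $y_{i_0}=h_0/\kappa$ and*

$$(g_i,\;y_{i+1})=\begin{cases}(y_i,\;y_i/\kappa)&\text{if }i+1\in J,\\ (r,\;y_i-r)&\text{otherwise.}\end{cases}$$

*In each session $i\ge i_0$, let the follower charge up to $b_i+g_i$ if it is below that level. Then $r\le g_i\le h_0$, and the follower can start every session in $J$ at the same moment as $P$, keep excess at least $r$, and meet the deadline.*

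The proof is in Appendix E. Each session kept on the timetable costs a factor $\kappa$ of reserve, while every other session costs only an additive term.

**Main Algorithm and Performance Analysis.** We may assume $\epsilon_F,\epsilon_\beta\le1$. Set $\epsilon=\epsilon_F/10$ and $C=B+h$. With $r$ as specified below, run the test for $\Omega=0,\mathrm{LB},(1+\epsilon)\mathrm{LB},\dots$ and return the first plan found. Give up after the first guess above $\pi^{ub}kC$.

Suppose a follower has reserve $r$ and footprint at most $(1+\epsilon)\alpha\,\mathrm{OPT}$, where $\alpha\ge1$. By Lemma 1, the output then has footprint at most

$$(1+\epsilon)^2(1+2\epsilon)\alpha\,\mathrm{OPT}\le(1+\epsilon_F)\alpha\,\mathrm{OPT}.$$

It therefore suffices to exhibit followers.

**Theorem 3.** *Assume (A), let $\epsilon_F,\epsilon_\beta>0$ and $0\le\gamma\le1-1/\kappa$, and allow headroom $\gamma Q+\epsilon_\beta B$. In time $\mathrm{poly}(|I|,1/\epsilon_F,1/\epsilon_\beta)$ one can achieve ratio $(1+\epsilon_F)\max\{1,\alpha^*(\gamma)\}$ if $R<\infty$, and ratio $1+\epsilon_F$ if $R=\infty$ and $\gamma=1-1/\kappa$.*

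*Proof.* Since $Q\le kB$, we may reduce $h$ to at most $(k+1)B$; a larger battery can imitate the result (Appendix D). Let $h_0=\epsilon_\beta B$ and $r=h_0/(\kappa k)$, so that $M$ is polynomial.

Write $Q_i=q_1+\dots+q_i$, and let $i_0$ be the first index with $Q_{i_0}>\chi\gamma Q$. In each session $i<i_0$, the follower starts together with $P$ and takes only $q_i/\kappa$. This needs time at most $q_i/\kappa$, while $P$ needs at least that long. The excess falls by $q_i/\chi$, so it remains at least $h_0+\gamma Q-Q_i/\chi\ge h_0$. If $i_0$ does not exist, as when $\gamma=1-1/\kappa$, this rule covers all sessions and the footprint is at most OPT.

Otherwise apply Lemma 2 with $J=\emptyset$. In session $i_0$, the follower saves at least $\gamma Q-Q_{i_0-1}/\chi$ compared with $P$, because this amount is less than $q_{i_0}$ and at most the excess minus $r$. Thus sessions $1,\dots,i_0$ start on $P$'s timetable and together save at least $\gamma Q$. The later sessions are no larger than those of $P$, which total at most $(1-\chi\gamma)Q$. The footprint is at most

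$$\mathrm{OPT}-\pi^{lb}\gamma Q+(\pi^{ub}-\pi^{lb})(1-\chi\gamma)Q=\mathrm{OPT}+(\alpha^*(\gamma)-1)\pi^{lb}Q.$$

The claim follows from $\pi^{lb}Q\le\mathrm{OPT}$. ∎

This follower charges at most $Q$ in total. Running the algorithm with every intensity replaced by $\pi^{lb}$ therefore gives true ratio $(1+\epsilon_F)R$. By Theorem 1, *with a constant-factor enlargement, minimizing energy alone already approaches the best worst-case ratio attainable in polynomial time*, unless P=NP.

**Theorem 4.** *Assume (A), let $\epsilon_F,\epsilon_\beta>0$ and $1\le\alpha<R$, and define $\theta$ by (2). With headroom $\epsilon_\beta B$, ratio $(1+\epsilon_F)\alpha$ can be achieved in time $\kappa^{\theta k}\,\mathrm{poly}(|I|,1/\epsilon_F,1/\epsilon_\beta)$.*

*Proof.* Let $h=\epsilon_\beta B$. Put $h_0=h$ if $\theta=1$, and $h_0=\epsilon h/(2Rk)$ otherwise. Use $r=h_0\kappa^{-\theta k-2}/(2k)$, which gives the stated time.

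If $Q\le h/2$, a follower that never charges has reserve $h/2\ge r$. Otherwise we apply Lemma 2 with $i_0=1$ and $|J|\le\theta k+1$, which yields reserve at least $r$.

If $\theta=1$, let $J$ contain all later sessions. The $g_i$ are then non-increasing, so no session is larger than in $P$. The footprint is at most OPT.

If $\theta<1$, let $S$ be the $\lceil\theta k\rceil$ largest sessions of $P$, or all of them if there are fewer, and let $J=S\setminus\{1\}$. The sessions of $P$ outside $S$ total at most $(1-\theta)Q$. Each session of the follower exceeds that of $P$ by at most $h_0$, which costs at most $\pi^{ub}kh_0\le\epsilon\pi^{lb}Q$ in total. The footprint is at most

$$\mathrm{OPT}+\big((R-1)(1-\theta)+\epsilon\big)\pi^{lb}Q\le(\alpha+\epsilon)\,\mathrm{OPT}.\qquad∎$$

**Discussion on the guarantee of [1].** The proof of Lemma 2 in [1] infers that a rounded session, which delivers less energy, takes no more time. However, that session starts at a higher SoC, where a nonlinear curve is slower. Theorem 1 with $\gamma=0$ shows that no other polynomial-time algorithm can repair this unless P=NP.

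The difficulty disappears if the enlargement also moves the knees up by $h$. The optimal plan, shifted up by $h$, then has reserve $h$, and Lemma 1 gives a polynomial scheme under (A). This relaxes the charging curve as well as the capacity. It is not available in the practical use suggested in [1], where a real truck is compared with the same truck restricted to a $1/(1+\epsilon_\beta)$ fraction of its capacity. Our lower bounds apply to that comparison whenever the knees lie below the restricted capacity.

## IV. Numerical Illustration

Take $B=300$ kWh and a charger that delivers 300 kW up to 240 kWh and 150 kW above it, so $\kappa=2$. Charging from 0 to 240 kWh takes 48 minutes. A truck that arrives with 30 kWh to spare needs 54 minutes to take the same amount. If it leaves after 48 minutes, it keeps only 15 kWh of its excess. After ten such stops, less than 0.03 kWh remains.

For $R=2$, formulas (1) and (2) give the following values.

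| Ratio to be approached | Headroom for polynomial time, beyond $\epsilon_\beta B$ | Exponential time factor with headroom $\epsilon_\beta B$ |
|---|---|---|
| 2 | $0$ | $1$ |
| 1.75 | $Q/12$ | $2^{k/4}$ |
| 1.5 | $Q/6$ | $2^{k/2}$ |
| 1 | $Q/3$ | $2^{k}$ |

These are worst-case values. The experiments of [2] use at most eight stops, for which the exponential factor is moderate.

## V. Concluding Remarks

For an unchanged piecewise linear curve, the taper ratio determines both the headroom needed for a polynomial-time guarantee and the base of the exponential running time without that headroom. The lower bounds for finite $R$ use jumps in the intensity and the start-of-session pricing of [1], and we do not claim them otherwise. Theorems 1 and 2 for $R=\infty$ need neither feature (Appendix C). The optimal running time for smooth charging curves remains open.

## Appendix

### A. Encoding a formula as a path of prescribed weight

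The next lemma uses Behrend's sum-of-squares device [8] to enforce consistency, as in [9], [10]. We include a proof because we need it for general formulas.

**Lemma 3.** *Fix an integer $\lambda\ge1$. From a formula with $n$ variables and $m\ge\max\{n,2\}$ leaves, one can construct in polynomial time a two-terminal acyclic graph $H$ with non-negative integer weights, and an integer $1\le W\le2^{(1+1/\lambda)n}m^{O(\lambda)}$. The formula is satisfiable if and only if some source-to-sink path has weight exactly $W$.*

*Proof.* Push negations to the leaves, and read AND as series and OR as parallel composition. This gives an acyclic graph with $m$ edges labeled by literals. An assignment satisfies the formula exactly when some source-to-sink path has only true literals. Number the nodes $0,\dots,N$ in topological order, so $N\le m$. Give the edge $e=(j,j')$ the multiplicity $\nu_e=j'-j$. The multiplicities along every source-to-sink path sum to $N$.

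Let $b=\lambda\lceil\log_2m\rceil$, $U=2^b$, $D=\lceil n/b\rceil$ and $A=mU$. After adding dummy variables, assignments correspond to vectors $a\in\{0,\dots,U-1\}^D$.

Replace each edge $e$ by a chain of $D$ bundles of parallel edges. Bundle $i$ has one edge for each value $a_i$ that does not falsify the literal of $e$, with weight

$$\nu_e\,(a_iA^{i-1}+a_i^2A^D).$$

Before the source, add one more chain in which every value is allowed, with weights

$$N\big((U-a_i)A^{i-1}+(U^2-a_i^2)A^D\big).$$

Parallel edges may be subdivided. Set $W=N\sum_{i=1}^D(UA^{i-1}+U^2A^D)$.

A path selects a vector $a$ in the first chain and a vector $a^e$ in each other chain that it uses. Its weight minus $W$ equals $\sum_i\eta_iA^{i-1}+\eta A^D$, where

$$\eta_i=\sum_e\nu_ea_i^e-Na_i,\qquad \eta=\sum_e\nu_e\|a^e\|^2-N\|a\|^2.$$

Since $|\eta_i|<A$, the weight is $W$ only if $\eta$ and all $\eta_i$ vanish. In that case

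$$\sum_e\nu_e\|a^e-a\|^2=\eta-2\sum_ia_i\eta_i=0.$$

Hence every $a^e$ equals $a$, and $a$ satisfies the formula. Conversely, using one satisfying assignment in all chains along a true path gives weight $W$.

Finally, $A\le U^{1+1/\lambda}$, $U^D\le2^nU$ and $U\le(2m)^\lambda$. Therefore $W\le2mDU^2A^D\le2mDU^4\,2^{(1+1/\lambda)n}$. ∎

### B. The corridor

**Construction.** Choose an integer $k\ge2$ and a knee $u$. Let $p^-<p^+$ be the slopes of $\Psi$ on the two sides of $u$. Put $\mu=(p^-+p^+)/2<1$ and $\zeta=u(p^+-p^-)/2$. By convexity, for all $y\ge0$,

$$\Psi(y)\ge\Psi(u)+\mu(y-u)+\zeta\,|y-u|/u.\tag{5}$$

The instance begins with a road $s\to v_1\to\dots\to v_k$, and $v_1,\dots,v_k$ are its only stations. Each of these edges takes time 1. The first consumes $B$ and the others consume $u$.

Attach $H$ with its source at $v_k$ and its sink at $d$. Number its nodes $0,\dots,N'$ topologically and delete edges of weight above $W$. An edge $(j,j')$ of weight $w$ consumes $uw/W$ and takes time $(j'-j)u-\mu uw/W>0$. A path through $H$ that consumes $y$ thus takes time $N'u-\mu y$. Set

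$$\tau_j=j+(j-1)\Psi(u),\qquad T=\tau_k+\Psi(u)+N'u-\mu u.$$

The intensity at $v_j$ is $\pi^{ub}$ before $\tau_j$ and $\pi^{lb}$ from $\tau_j$ on.

If $H$ has a path of weight $W$, the following *nominal plan* is feasible with capacity $B$. It charges from 0 to $u$ at each $v_j$, starting at $\tau_j$, and then takes that path. Its footprint is $\pi^{lb}ku$.

**The lead.** Consider any feasible plan with headroom $h\ge0$. Let $x_j$ be its SoC on arrival at $v_j$, and $q_j\ge0$ the energy charged there. Let $t_j$ be the start of that session, or the departure time if there is none. Call $v_j$ *clean* if $t_j\ge\tau_j$ and *dirty* otherwise. Define the *lead*

$$z_j=\tau_j-t_j+\Psi(x_j).$$

Since $x_1=h$ and $t_1\ge\tau_1$, we have $z_1\le h$. For $j<k$,

$$q_j=u+x_{j+1}-x_j,\qquad t_{j+1}\ge t_j+\Psi(u+x_{j+1})-\Psi(x_j)+1.$$

Therefore

$$z_{j+1}\le z_j-\Delta(x_{j+1}),\qquad\text{where }\Delta(x)=\Psi(u+x)-\Psi(u)-\Psi(x).\tag{6}$$

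By convexity $\Delta$ is non-decreasing, and $\Delta(0)=0$. So the lead never increases.

Suppose the plan takes a path of weight $w$ through $H$, consuming $y=uw/W$. It leaves $v_k$ with SoC at least $y$, and hence no earlier than $\tau_k-z_k+\Psi(y)$. By (5), it reaches $d$ no earlier than $T-z_k+\zeta|w-W|/W$. The deadline gives

$$z_k\ge\zeta\,|w-W|/W.\tag{7}$$

For $h=0$ this forces $w=W$, so at least $ku$ is charged. Hence, if the formula is satisfiable, the nominal plan is optimal, with $Q=ku$ and $\mathrm{OPT}=\pi^{lb}ku$.

**Lemma 4.** *Suppose $w\ne W$, and let $X$ be the energy charged at dirty stations.*

*(a) If $u$ is the first knee, then $X\ge ku-\chi h-c\log(2W)$, where $c$ depends only on $B$ and $\Phi$.*

*(b) If $u$ is the last knee and $h=\epsilon_\beta B$, then $X\ge(k-\log_\kappa W)u-c$, where $c$ depends only on $B$, $\Phi$ and $\epsilon_\beta$.*

*Proof.* We first count clean stations. Let $\rho=\kappa p^+>1$. Choose a constant $x^*>0$ such that $\Psi$ is linear on $[0,x^*]$ and on $[u,u+x^*]$, and put $z^*=\Psi(x^*)$. On $[0,x^*]$ we have $\Delta=(\rho-1)\Psi$.

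At a clean station $\Psi(x_j)\ge z_j$. For clean $v_j$ with $j\ge2$, (6) and the monotonicity of $\Delta$ therefore give

$$z_{j-1}\ge z_j+(\rho-1)\min\{z_j,z^*\}.$$

Read the corridor backwards, starting from $z_k\ge\zeta/W$. Each clean station multiplies the lead by at least $\rho$ while the lead is at most $z^*$, and adds at least a positive constant afterwards. Hence, for every constant $Z$,

$$\#\{j:\ v_j\text{ is clean and }z_j\le Z\}\le\log_\rho W+O(1).\tag{8}$$

*(a)* Here $\Psi(u)=u/\kappa$, so $\Delta(x)=u/\chi$ for $x\ge B$. We cover the clean stations among $v_1,\dots,v_{k-1}$ by disjoint blocks of indices $\{j,\dots,i-1\}$. Each block starts at the first clean index $j$ not yet covered. The index $i$ is the first one after $j$ with $x_i<B$, or $k$ if there is none.

The stations strictly between $j$ and $i$ are reached with SoC at least $B$. By (6), $(i-j-1)u\le\chi(z_j-z_i)$. Also $x_j\ge\Psi(x_j)\ge z_j$, because $v_j$ is clean. The energy charged in the block is thus

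$$(i-j)u+x_i-x_j\le(\chi-1)(z_j-z_i)+(u+x_i-z_i).$$

Summed over all blocks, the first terms give at most $(\chi-1)h$.

The second term is at most $2B+x_k$ for the last block. For any other block $x_i<B$, so this term is at most $2B$, and it is positive only if $z_i<2B$. In that case the next block starts at a clean station with lead below $2B$. By (8), this happens $O(\log(2W))$ times.

The clean stations among $v_1,\dots,v_{k-1}$ therefore supply at most $(\chi-1)h+x_k+O(\log(2W))$. All of $v_1,\dots,v_{k-1}$ together supply $(k-1)u+x_k-h$. Subtracting proves (a).

*(b)* Here $p^+=1$ and $\rho=\kappa$. All leads are at most the constant $h$, so by (8) at most $\log_\kappa W+O(1)$ stations are clean.

On $[0,B+h]$ we have $\Delta(x)\ge x\,\Delta(x^*)/(B+h)$. By (6) and (7), $\sum_{j\ge2}\Delta(x_j)\le h$. Hence $\sum_jx_j=O(1)$. Each dirty station with $j<k$ supplies $q_j\ge u-x_j$, and summing proves (b). ∎

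### C. Proofs of Theorems 1 and 2 and Corollary 1

Every feasible plan on the corridor charges at least $(k-1)u-h$. Its footprint $F$ therefore satisfies

$$F\ge\pi^{lb}\big((k-1)u-h\big)+(\pi^{ub}-\pi^{lb})X.\tag{9}$$

For a supposed algorithm of ratio $\alpha$, we choose $k$ so that $w\ne W$ implies $F>\alpha\pi^{lb}ku$. If the formula is satisfiable, the algorithm must then output a route of weight $W$ in $H$. If it is unsatisfiable, no such route exists. Running the algorithm up to its time bound and checking the route thus decides satisfiability.

*Proof of Theorem 1.* Take $\lambda=1$, the first knee $u$, and $h=\gamma ku+\epsilon_\beta B$. For $w\ne W$, Lemma 4(a) gives

$$X\ge(1-\chi\gamma)ku-O(\log(2W)),\qquad\text{with }\chi\gamma<1.$$

Let $k=K\lceil\log_2(2W)\rceil$ for a large constant $K$. The instance has polynomial size. If $R=\infty$, then $X>0$, so $F>0=\alpha\pi^{lb}ku$. If $R<\infty$, then (9) and (1) give

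$$\frac{F}{\pi^{lb}ku}\ge\alpha^*(\gamma)-O(1/K)>\alpha.\qquad∎$$

*Proof of Theorem 2.* Take the last knee $u$, $h=\epsilon_\beta B$, and $k=\lceil(\log_\kappa W+K)/\theta\rceil$ for a large constant $K$. For $w\ne W$, Lemma 4(b) gives

$$X\ge(1-\theta)ku+Ku-c>0.$$

This suffices if $R=\infty$. If $R<\infty$, then $1+(R-1)(1-\theta)=\alpha$, and (9) gives

$$F/\pi^{lb}\ge\alpha ku+(R-1)(Ku-c)-u-h>\alpha ku.$$

Satisfiability is therefore decided in time $W^{\theta'/\theta}m^{O(1)}$. By Lemma 3, it remains to choose $\lambda$ with $(1+1/\lambda)\theta'/\theta<1$. ∎

For $R=\infty$, both proofs use only that the nominal plan emits nothing and that $X>0$ implies $F>0$. They remain valid for the continuous intensities $\max\{0,\tau_j-\tau\}$. They also remain valid when emissions are integrated over the session, as in [2].

*Proof of Corollary 1.* Use the instance of Theorem 1 with $\gamma=0$. Make the sink of $H$ a station $v_{k+1}$, and continue with a road $v_{k+1}\to\dots\to v_{k+k'}\to d$ through further stations, where $k'u>B+h$. Each new edge takes time 1 and consumes $u$.

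Put $\tau_{k+1}=T$ and $\tau_{j+1}=\tau_j+\Psi(u)+1$ for $j>k$. A new station $v_j$ has intensity 0 up to and including $\tau_j$, and $\pi^{ub}$ afterwards. The nominal plan extends with footprint zero, and we take its arrival time as the new deadline.

Any zero-footprint plan, whether or not it meets the deadline, must charge at some new station with $t_j\le\tau_j$. There $z_j\ge0$. Inequality (6) holds along the new road, so $z_{k+1}\ge0$. If the plan consumes $y$ in $H$, it leaves $v_k$ with SoC $y+x_{k+1}$. Using $\Psi(y+x_{k+1})\ge\Psi(y)+\Psi(x_{k+1})$ and (5), we obtain

$$z_{k+1}\le z_k-\zeta|w-W|/W.$$

This yields (7), which was the only consequence of the deadline used above. The proof of Theorem 1(b) now applies. ∎

### D. Proof of Lemma 1

*Imitation.* Suppose a truck reaches a node no later than a given plan, with at least the plan's SoC and capacity. It can then drive at the same speeds, wait for the same starting moments, and charge up to the same levels whenever it is below them. None of its sessions is larger or ends later.

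In particular, a cycle without stops can be removed from a plan, since such a cycle cannot raise the SoC. This increases neither the footprint nor the energy charged. An optimal plan therefore needs at most $|V|$ edges on each of its at most $k+1$ legs.

*Soundness.* A sequence of moves describes a plan that may discard energy, and a real truck can imitate it. A move that spends $a'$ units emits at most $a'\delta_F$. The footprint is thus at most $k(2+1/\epsilon)\delta_F=(1+2\epsilon)\Omega$.

*Completeness.* Consider a plan with reserve $r$ and footprint at most $\Omega$. Let $\beta_0=C,\beta_1,\dots$ be its SoC values after each of its at most $L$ edges and sessions. Define

$$\hat\beta_0=C,\qquad\hat\beta_i=\hat\beta_{i-1}+\delta_\beta\left\lfloor\frac{\beta_i-\beta_{i-1}}{\delta_\beta}\right\rfloor.$$

Since $L\delta_\beta\le r$, we have $0\le\hat\beta_i\le\beta_i$. We show by induction that the table reaches these values no later than the plan reaches the corresponding points.

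On an edge, the rounded drop in SoC is at least the plan's consumption, so (3) takes no longer.

In a session, the rounded size $\hat q$ is no larger than the plan's, and the starting SoC is no higher. By convexity of $\Psi$, the session takes no longer. If $\hat q=0$, omit it. Otherwise choose $\bar q\in[\hat q,(1+\epsilon)\hat q]$ and $a'=\lceil\pi\bar q/\delta_F\rceil$, where $\pi$ is the intensity that the plan pays. If $\Omega=0$, then $\pi=0$ and we take $a'=0$. The plan's own starting moment is then admissible in (4).

The units spent total at most $k(1+\epsilon)/\epsilon+k=k(2+1/\epsilon)$, so the test returns a plan.

*Running time.* Apart from the SoC, the number of choices of state and move is polynomial in $|I|$, $1/\epsilon$ and $\log M$. For each choice, (4) is a sliding-window minimum and takes $O(M)$ operations once the values $\tau(x)$ are known.

In (3), $t_e$ is convex because $c_e$ is. Times above $T$ are useless. We may therefore replace infinite values of $\sigma$ by $T+1$, and replace the infinite part of $t_e$ on the grid by a steep convex continuation with values above $T$. The matrix with entries $\sigma(x)+t_e(x-y)$ is then Monge. All row minima of an $(M+1)\times(M+1)$ Monge matrix can be found with $O(M)$ evaluations and comparisons [11]. ∎

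### E. Proof of Lemma 2

For every session $i\ge i_0$,

$$h_0\ge y_i\ge h_0\kappa^{-|J|-1}-(i-i_0)r\ge r.$$

Hence $r\le g_i\le y_i\le h_0$.

At the start of session $i$, let the follower be ahead of $P$ by time $\ell$ and have excess $\xi$. We maintain the invariant

$$\ell\ge0,\qquad r\le\xi\le h,\qquad \ell+\xi/\kappa\ge y_i.$$

It holds for $i=i_0$. Let $\ell'$ and $\xi'$ be the corresponding values at departure.

If the follower charges nothing, then $\xi'=\xi-q_i\ge g_i$ and $\ell'\ge\ell+q_i/\kappa$. Otherwise $\xi'=g_i$ and

$$\ell'=\ell+\big[\Psi(a_i+\xi)-\Psi(a_i)\big]-\big[\Psi(b_i+g_i)-\Psi(b_i)\big]\ge\ell+\xi/\kappa-g_i\ge y_i-g_i.$$

In both cases,

$$\ell'\ge0,\qquad g_i\le\xi'\le h,\qquad \ell'+\xi'/\kappa\ge y_i-g_i.$$

Driving preserves these inequalities.

If $i+1\notin J$, the follower waits at the next stop exactly as long as $P$ does, and the invariant holds with $y_{i+1}=y_i-r$. If $i+1\in J$, it waits until $P$ starts. Then $\ell=0$ and $\xi/\kappa\ge g_i/\kappa=y_{i+1}$, so the invariant holds again.

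After the last session $\ell'\ge0$ and $\xi'\ge r$. The follower therefore keeps excess at least $r$ and reaches $d$ no later than $P$. ∎
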